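# NAGAEV BOUNDS FOR NONCONVEX MOMENTUM: A PROOF BY ONE SQUARE ROOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under conditional second and $p$th moments, $p>2$, the average squared gradient of ordinary momentum obeys a confidence bound with a logarithmic variance term and a polynomial rare-shock term. The existing proof applies a Hilbert-space Fuk–Nagaev inequality twice, a scalar maximal inequality once, and then a first-exit argument. This note proves the same theorem from the descent lemma and Markov's inequality. Its main observation is that the square root of a standard Lyapunov function grows by at most the norm of the noise and has small drift. One scalar Chernoff bound, proved in full, finishes the argument. The hypotheses and stepsize region are unchanged, and the constants are explicit and independent of momentum and dimension. The matching polynomial lower bound follows from a short induction in place of a characteristic-root calculation.

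## 1 INTRODUCTION

High-probability analyses of stochastic gradient descent with momentum (SGDM; Polyak, 1964) meet three random terms: a martingale with unbounded adaptive coefficients, the energy of the noise, and the energy of its moving average. With only finitely many moments, each appears to need its own heavy-tail inequality. Must they be controlled separately? This note shows that a single scalar sum accounts for all three.

The theorem in question is due to Anonymous (2026, Theorem 2.1), called *the source* below. Its proof splits the momentum into signal and noise. It lifts both energies to a path space, where the inequality of Mollenhauer & Fiedler (2025) applies. It then stops the martingale at an objective level, invokes Fan et al. (2017), and rules out a first exit by contradiction.

The closest related analysis is Wu (2026), for SGD without momentum under distance-dependent moments. It also relies on Hilbert-space concentration and stopping. We know of no earlier proof that avoids these tools.

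**Contributions.** The theorems belong to the source, and the contribution is their proofs.

**Main result: an elementary proof of the confidence split.** Theorem 2.1 is obtained in three steps: a one-step descent inequality, a square root, and a truncated exponential moment. The argument uses no lemma of the source and cites no concentration theorem. Table 1 lists the steps it replaces.

**Complement: the lower bound by averaging.** Theorem 2.2 keeps the source's noise law. Its response estimate uses the fact that each iterate is a convex combination of the previous iterate and a virtual iterate.

**Earlier ingredients.** The form of the Lyapunov function is known (Liu & Yuan, 2022; Qiu et al., 2024), and the truncation method is that of Fuk & Nagaev (1971). Appendix C gives fuller attribution, including earlier uses of square roots in drift arguments.

Table 1: Ingredients of the two proofs of Theorem 2.1.

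| Task | Source proof | This proof |
|---|---|---|
| Momentum | Signal/noise split and an operator-norm bound for the filter | One quadratic term in the Lyapunov function |
| Raw and filtered energy | Two path-space lifts | A conditional mean, in (11) |
| Adaptive coefficient | Objective level, stopped transform, first exit | Division by the square root |
| Concentration | Two cited theorems, applied three times in all | One scalar terminal bound, proved in Lemma A.2 |

## 2 SETTING AND THE TWO MOMENTUM-UNIFORM BOUNDS

The objective $F:\mathbb R^d\to\mathbb R$ is bounded below by a finite $F_\star$, and $\nabla F$ is $L$-Lipschitz with $L>0$. From a deterministic $x_1$ and $m_0=0$, SGDM iterates

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\alpha m_t,\qquad g_t=\nabla F(x_t)+\xi_t. \tag{1}$$

The noise is adapted to a filtration $(\mathcal F_t)$, so $x_t$ and $m_{t-1}$ are $\mathcal F_{t-1}$-measurable. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$ and $\Delta=F(x_1)-F_\star$. The criterion and the parameter region are

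$$A_T=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2,\qquad 0\le\beta<1,\qquad 0<\alpha\le\frac{1-\beta}{8L}. \tag{2}$$

**Theorem 2.1** (Finite-moment confidence bound). *Assume (2). Let $p>2$ and $\sigma,\nu_p\in[0,\infty)$, and suppose that almost surely, for each $t$,*

$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|^2\le\sigma^2,\qquad \mathbb E_{t-1}\|\xi_t\|^p\le\nu_p^p. \tag{3}$$

*Then for every integer $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\boxed{A_T\le\frac{4\Delta}{\alpha T}+51L\alpha\max\left\{\sigma^2\log\frac3\delta,\ \ p^2\nu_p^2\,T^{2/p-1}\Big(\frac3\delta\Big)^{2/p}\right\}.} \tag{4}$$

Since $3^{2/p}\le3$, this gives the source's Theorem 2.1,

$$A_T\le C_p\left\{\frac{\Delta}{\alpha T}+L\alpha\left[\sigma^2\log\frac6\delta+\nu_p^2T^{2/p-1}\delta^{-2/p}\right]\right\},$$

with $C_p=153p^2$. The next statement shows that the polynomial term is needed. It is the source's Theorem 2.2, stated there with $2048$ in place of $432$.

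**Theorem 2.2** (Polynomial lower bound). *Take $F(x)=\lambda x^2/2$ with $\lambda>0$, and $x_1=0$. Let $0\le\beta<1$ and $0<a:=\alpha\lambda\le\min\{1/16,(1-\beta)/8\}$. Let $T$ be even and at least $2N$, where $N=\lfloor1/(8a)\rfloor$. Given $p>2$, $\nu>0$ and $0<\delta\le1/8$, some centered iid noise law, depending on $T$ and $\delta$, has $\mathbb E|\xi_t|^p=\nu^p$ and*

$$\Pr\left\{A_T\ge\frac{\lambda\alpha\nu^2}{432\cdot4^{2/p}}\,T^{2/p-1}\delta^{-2/p}\right\}\ge\delta. \tag{5}$$

**Why a square root suffices.** After scaling, the Lyapunov function $W_t$ satisfies

$$W_{t+1}\le W_t+2\langle u_t,\xi_t\rangle+\|\xi_t\|^2,\qquad \|u_t\|^2\le W_t,$$

with $u_t$ predictable. Passing to $R_t=(T\sigma^2+W_t)^{1/2}$ has three effects.

- The coefficient becomes $u_t/R_t$, of norm at most one, so no stopping is needed.
- A shock raises $R_t$ by at most $\|\xi_t\|$, so all $p$ moments remain available.
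- The term $\|\xi_t\|^2$ is needed only through its conditional mean. The offset $T\sigma^2$ limits the total drift to $\sigma\sqrt T/2$.

Appendix A gives the complete proof of Theorem 2.1, and Appendix B proves Theorem 2.2.

## 3 DISCUSSION

The optimizer enters the upper bound only through the one-step inequality above. A Hilbert-space martingale $S_t=\xi_1+\dots+\xi_t$ satisfies the same inequality, with $W_t=\|S_{t-1}\|^2$ and $u_t=S_{t-1}$. Under (3), the argument therefore also proves, up to constants, the Hilbert-space inequality that the source takes as an input.

This note covers the source's main upper and lower bounds. It does not treat the extensions to random conditional variance and causal noise, and its numerical constants are not optimized.

## A CONDITIONAL MOMENTS: DESCENT AND A SQUARE ROOT

### A.1 A ONE-STEP DESCENT INEQUALITY

Put $G_t=\nabla F(x_t)$, $z_t=\frac{\alpha\beta}{1-\beta}m_{t-1}$ and $y_t=x_t-z_t$. In these variables, (1) reads

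$$y_{t+1}=y_t-\alpha g_t,\qquad z_{t+1}=\beta(z_t+\alpha g_t). \tag{6}$$

Define the nonnegative, $\mathcal F_{t-1}$-measurable quantity $W_t$ by

$$L\alpha^2W_t=F(y_t)-F_\star+\frac L2\|z_t\|^2+\frac\alpha2\sum_{s=1}^{t-1}\|G_s\|^2. \tag{7}$$

Then $W_1=\Delta/(L\alpha^2)$ and $W_{T+1}\ge TA_T/(2L\alpha)$.

**Lemma A.1** (One-step descent). *Under (2), there is a vector $u_t$, a continuous function of $(x_t,m_{t-1})$, such that for every value of $\xi_t\in\mathbb R^d$,*

$$W_{t+1}\le W_t+2\langle u_t,\xi_t\rangle+\|\xi_t\|^2,\qquad \|u_t\|^2\le W_t. \tag{8}$$

*Proof.* The descent lemma, (6) and $\beta^2\le\beta\le1-8L\alpha$ give

$$\begin{aligned}
F(y_{t+1})-F(y_t)&\le-\alpha\langle\nabla F(y_t),g_t\rangle+\tfrac12L\alpha^2\|g_t\|^2,\\
\tfrac L2\|z_{t+1}\|^2-\tfrac L2\|z_t\|^2&\le-4L^2\alpha\|z_t\|^2+L\alpha\beta^2\langle z_t,g_t\rangle+\tfrac12L\alpha^2\|g_t\|^2.
\end{aligned}$$

Let $w_t=\nabla F(y_t)-L\beta^2z_t$ and $u_t=G_t-w_t/(2L\alpha)$. Add the two lines and the new term $\frac\alpha2\|G_t\|^2$ of (7), and substitute $g_t=G_t+\xi_t$. The terms containing $\xi_t$ sum to $L\alpha^2\{2\langle u_t,\xi_t\rangle+\|\xi_t\|^2\}$. Since $\|w_t-G_t\|\le2L\|z_t\|$ and $L\alpha\le1/4$, the others sum to

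$$-\alpha\left\{\langle w_t,G_t\rangle-(\tfrac12+L\alpha)\|G_t\|^2+4L^2\|z_t\|^2\right\}\le-\alpha\left(\tfrac12\|G_t\|-2L\|z_t\|\right)^2\le0.$$

This proves the first inequality. It is deterministic, and neither $W_t$ nor $u_t$ involves $\xi_t$. We may therefore evaluate it at $\xi_t=-u_t$. The resulting $W_{t+1}$ is nonnegative by (7), so $0\le W_t-\|u_t\|^2$. □

### A.2 A SCALAR CHERNOFF BOUND

For $\sigma,\nu_p>0$, set

$$\ell=\log(3/\delta)\ge1,\qquad b=\nu_p(3T/\delta)^{1/p},\qquad J=\max\{\sigma\sqrt{T\ell},\ pb\}. \tag{9}$$

**Lemma A.2** (Scalar Fuk–Nagaev bound). *Assume (3). Let $Z_t$ be real and $\mathcal F_t$-measurable, with $|Z_t|\le\|\xi_t\|$ and $\mathbb E_{t-1}Z_t\le\mu$ for a constant $\mu$. Then $\sum_{t=1}^TZ_t\le T\mu+3J$ with probability at least $1-\delta$.*

*Proof.* Let $Y_t=\min\{Z_t,b\}$ and $\theta=\ell/J$. For every real $s\le\theta b$,

$$e^s\le1+s+s^2+|s|^pe^{\theta b}.$$

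Indeed, the first three terms suffice when $s\le1$, and the last suffices when $s>1$. Since $Y_t\le Z_t$ and $|Y_t|\le\|\xi_t\|$,

$$\mathbb E_{t-1}e^{\theta Y_t}\le\exp\{\theta\mu+\theta^2\sigma^2+\theta^p\nu_p^pe^{\theta b}\}. \tag{10}$$

By (9), $T\theta^2\sigma^2\le\ell$, $p\theta b\le\ell$ and $T\nu_p^p=b^pe^{-\ell}$. Using $\theta b\le e^{\theta b/2}$ and $p/2+1\le p$, we get

$$T\theta^p\nu_p^pe^{\theta b}=(\theta b)^pe^{\theta b-\ell}\le e^{p\theta b-\ell}\le1\le\ell.$$

Iterating (10) thus gives $\mathbb E\exp(\theta\sum_tY_t)\le e^{\theta T\mu+2\ell}$. By Markov's inequality,

$$\Pr\Big\{\sum_tY_t>T\mu+3J\Big\}\le e^{-\ell}=\frac\delta3,\qquad \Pr\{Y_t\ne Z_t\text{ for some }t\le T\}\le\frac{T\nu_p^p}{b^p}=\frac\delta3.$$

Outside these two events the claim holds. □

### A.3 PROOF OF THEOREM 2.1

We may assume $\sigma,\nu_p>0$: otherwise increase both by $\varepsilon$ and let $\varepsilon\downarrow0$ in (4).

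Let $R_t=(T\sigma^2+W_t)^{1/2}$. This is $\mathcal F_{t-1}$-measurable, with $R_t\ge\sigma\sqrt T$ and $R_t\ge\|u_t\|$. Lemma A.1 gives $R_{t+1}^2\le(R_t+\|\xi_t\|)^2$. It also bounds the right side of the tangent inequality $R_{t+1}-R_t\le(R_{t+1}^2-R_t^2)/(2R_t)$. Together, these yield

$$R_{t+1}-R_t\le Z_t:=\min\left\{\|\xi_t\|,\ \ \frac{\langle u_t,\xi_t\rangle}{R_t}+\frac{\|\xi_t\|^2}{2R_t}\right\}. \tag{11}$$

The vector $u_t/R_t$ is predictable and has norm at most one. The second entry of the minimum is therefore at least $-\|\xi_t\|$, and its conditional mean is at most $\sigma^2/(2R_t)$. Hence

$$|Z_t|\le\|\xi_t\|,\qquad \mathbb E_{t-1}Z_t\le\frac{\sigma}{2\sqrt T}.$$

Sum (11) and apply Lemma A.2. With probability at least $1-\delta$,

$$R_{T+1}\le R_1+\tfrac12\sigma\sqrt T+3J\le R_1+\tfrac72J.$$

On this event,

$$T\sigma^2+\frac{TA_T}{2L\alpha}\le R_{T+1}^2\le2T\sigma^2+\frac{2\Delta}{L\alpha^2}+\frac{49}2J^2.$$

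Since $T\sigma^2\le J^2$, we obtain $A_T\le4\Delta/(\alpha T)+51L\alpha J^2/T$, which is (4). □

## B THE POLYNOMIAL LOWER BOUND BY AVERAGING

*Proof of Theorem 2.2.* The law and the event are taken from the source. Put $r=4\delta/T$ and $v=\nu r^{-1/p}$. Let $\xi_t$ equal $\pm v$ with probability $r/2$ each, and zero otherwise. This law is centered, with $\mathbb E|\xi_t|^p=\nu^p$. The event that exactly one of $\xi_1,\dots,\xi_T$ is nonzero, at some time $s\le T/2$, has probability

$$\tfrac12Tr(1-r)^{T-1}\ge2\delta(1-4\delta)\ge\delta.$$

Work on this event, and note that $s+N\le T$ and $x_s=y_s=0$.

By (6), $z_{t+1}=\beta(x_t-y_{t+1})$, so $x_{t+1}=\beta x_t+(1-\beta)y_{t+1}$. Define $X_j=-x_{s+j}/(\alpha\xi_s)$ and $U_j=-y_{s+j}/(\alpha\xi_s)$. Then $X_0=0$ and, for $1\le j\le N$,

$$U_j=1-a\sum_{i=0}^{j-1}X_i,\qquad X_j=\beta X_{j-1}+(1-\beta)U_j.$$

If $X_0,\dots,X_{j-1}\in[0,1]$, then $aN\le1/8$ gives $U_j\in[7/8,1]$, and hence $X_j\in[0,1]$. By induction, $U_j\ge7/8$ for all $1\le j\le N$. Because $\beta\le1-8a$ and $8aj\le1$,

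$$X_j\ge\tfrac78(1-\beta^j)\ge\tfrac78(1-e^{-8aj})\ge\tfrac72aj.$$

Finally, $a\le1/16$ gives $N\ge2$, so $1/(8a)<N+1\le3N/2$ and $aN\ge1/12$. Using $\sum_{j\le N}j^2\ge N^3/3$,

$$A_T\ge\frac{\lambda^2\alpha^2v^2}{T}\sum_{j=1}^NX_j^2\ge\frac{\lambda\alpha v^2}{T}\cdot4(aN)^3\ge\frac{\lambda\alpha v^2}{432\,T}.$$

Inserting $v^2=\nu^2(T/(4\delta))^{2/p}$ gives (5). □

## C RELATED ARGUMENTS AND ATTRIBUTION

**Lyapunov functions for momentum.** The virtual iterate $y_t$ is standard; see Liu et al. (2020). Liu & Yuan (2022) add a squared velocity to the objective at this iterate. Qiu et al. (2024) use $F(y)+\frac{3L}{1-\beta}\|x-y\|^2$. The weight $L/2$ in (7) keeps the noise coefficient free of $\beta$ throughout (2). The averaging form in Appendix B is the one studied by Defazio (2020).

**Accumulated gradients.** Wu (2026) also adds accumulated squared gradients to the objective gap, and uses the sum to define a stopping rule. For SGD with $L\alpha T\ge1$, this gives a smaller logarithmic term than (4). That refinement is not part of the source's theorem and is not claimed here.

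**Square roots and dimension reduction.** Exponentials of smoothed norms are familiar drift functions, for example in Durmus & Moulines (2017). Law et al. (2022) use the tangent bound for the square root to obtain drift conditions in stochastic approximation. Harvey et al. (2018) treat recursions whose noise is a bounded multiple of the square root of the state. Kallenberg & Sztencel (1991), Pinelis (1994) and Cutkosky & Mehta (2021) reduce vector concentration to planar or scalar problems. The step specific to this note is (11), applied to the whole Lyapunov function with offset $T\sigma^2$. It replaces both the energy estimates and the localization.

**The scalar inequality.** Lemma A.2 is a version of the classical inequality of Fuk & Nagaev (1971) and Fuk (1973), proved by their truncation method. Rio (2017) gives sharper constants. Its proof is included so that Appendix A contains all the work needed for Theorem 2.1.
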